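\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A Sample-Path Proof of the Service Ranking of Stochastic Clearing Policies under Poisson Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Consolidating orders into larger shipments makes customers wait, and the \emph{Average Order Delay} ($AOD$) measures this wait. For Poisson orders and a fixed, finite expected cycle length, Wei, \c{C}etinkaya and Cline ranked the standard clearing policies by $AOD$. The quantity-based policy with that cycle length is best among all renewal-type policies, hybrid policies of a given type get worse as their quantity parameter grows, and the time-based policy of that type is worse than each of them. Their proof uses a quadratic martingale and moment inequalities for truncated random variables. We derive the whole ranking, with strict inequalities, from one elementary sample-path inequality. No $AOD$ is computed, and no martingale or second moment is needed. The policies without empty shipments require one explicit coupling in addition. We also give short proofs of the same authors' comparisons under fixed policy parameters.
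\end{abstract}

\section{Introduction \& Motivation}\label{sec:intro}

In a stochastic clearing system, as formulated by Stidham \cite{Stid74}, random input accumulates until a controller removes all of it at once. Early work asks at which level a system should be cleared in order to minimize cost \cite{Stid77}, and when a vehicle serving Poisson arrivals should be dispatched \cite{Ross69}. Rules that combine a target load with a bound on the waiting time are studied in \cite{MM84}.

In shipment consolidation, the input consists of customer orders and each clearing is a shipment. A shipper may release the load when it is large enough, when a deadline expires, or at the earlier of these two moments. If two such rules ship equally often, it is natural to ask which one has the smaller \emph{Average Order Delay} ($AOD$). Wei, \c{C}etinkaya and Cline \cite{WCC} answered this question for Poisson orders.

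The purpose of this paper is to give a simpler proof of their answer. Run a policy with target load $q$ and a competitor on the same stream of orders, and suppose that the competitor meets the first policy's deadline. While only the first policy is still holding its load, at most $q-1$ orders are waiting. While only the competitor is holding its load, at least $q$ orders are waiting. If the two policies ship equally often, these two periods have the same expected length, so the competitor causes more waiting.

Section \ref{sec:lit} reviews earlier work and lists the results. Section \ref{sec:aod} sets up the model, and Section \ref{sec:tool} proves the sample-path inequality. Policies are compared under a fixed expected cycle length in Section \ref{sec:cycle} and under fixed parameters in Section \ref{sec:param}. Section \ref{sec:concl} concludes, and the Appendix supplies the coupling for the policies without empty shipments.

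\section{Relevant Literature \& Contributions}\label{sec:lit}

The model is that of \cite{CMW14,WCC}. With a quantity parameter $q$ and a time parameter $T$, the policies are as follows.
\begin{itemize}
\item The quantity-based policy (QP) ships when $q$ orders are present.
\item The time-based policy TP1 ships $T$ time units after the previous shipment. The policy TP2 ships $T$ time units after the first order of the cycle.
\item Revised TP1 inspects the load every $T$ time units and ships at the first inspection that finds an order.
\item The hybrid policies HP1, HP2 and revised HP1 follow TP1, TP2 and revised TP1, respectively, but ship earlier if the load reaches $q$.
\end{itemize}

\c{C}etinkaya, Mutlu and Wei \cite{CMW14} proved that HPs have smaller $AOD$ than QP and the counterpart TPs under fixed parameters. They observed numerically that HPs also beat TPs under a fixed expected cycle length. The complete ranking under a fixed expected cycle length is the main result of \cite{WCC}, where it occupies Theorems 5.1, 5.3, 5.5 and A.2. The proof there has four ingredients: a quadratic martingale that expresses $AOD$ through two moments of the shipment size, a variance bound for truncated variables, a second-moment comparison between truncation levels, and a stochastic ordering of conditioned Poisson laws (Lemmas 3.1, 4.1--4.3 and A.1 of \cite{WCC}). Martingales and truncated variables are also the tools of the sequel \cite{WCC20}, which adds inventory replenishment. Brownian inputs are treated in \cite{WCCmulti}.

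The principle we use instead is known. Jacobovic and Kella \cite{JK} solve the general problem of minimizing the expected integral of a nondecreasing process up to a random time that has a prescribed mean and a random upper bound. The optimality assertion of our Lemma \ref{lem:key}, for equal means, is an instance of their problem, and its proof is an exchange argument of the classical Neyman--Pearson kind. We prove it in full and use no result of \cite{JK} or \cite{WCC}.

Our contribution is to show that this one inequality gives the entire ranking. At equal cycle lengths, a larger quantity parameter forces a smaller time parameter. This fact is used in \cite{WCC} to order two Poisson laws. Here it tells us that the competitor meets the deadline of the policy with the smaller quantity parameter. For Poisson input and a fixed, finite expected cycle length we obtain:
\begin{itemize}
\item The QP with that cycle length has strictly smaller $AOD$ than every other renewal-type policy (Theorem \ref{thm:QP}).
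\item Within each of the three hybrid types, $AOD$ is strictly increasing in $q$, and every HP has strictly smaller $AOD$ than its counterpart TP (Theorem \ref{thm:main}).
\end{itemize}
Strictness between two HPs is stated in \cite{WCC}, although Lemma 4.3 there supplies only a weak inequality. For fixed parameters we recover the remaining theorems of \cite{WCC}:
\begin{itemize}
\item Every HP has strictly smaller $AOD$ than its counterpart TP (Theorem \ref{thm:HPTP}).
\item For $q\ge2$, HP1 and revised HP1 tie, both beat HP2, and HP2 beats QP (Theorem \ref{thm:chain}).
\end{itemize}
The lemmas of \cite{WCC} on truncated variables have independent interest. They are neither needed nor reproved here.

\section{Average Order Delay ($AOD$)}\label{sec:aod}

Orders arrive according to a Poisson process $N(t)$ with rate $\lambda>0$. Let $\tau_k$ be the time of the $k$-th order, with $\tau_0=0$ and $\tau_\infty=\infty$. Write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. If the system is first cleared at time $t$, the total waiting time of its orders is
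\[
W(t)=\int_0^t N(u)\,du .
\]
A renewal-type policy clears the system at a stopping time $\tau$ with $0<\E[\tau]<\infty$ and then starts afresh. Its expected cycle length is $\E[C]=\E[\tau]$. As in \cite{CMW14,WCC}, its average order delay is the renewal-reward ratio
\begin{equation}\label{eq:aod}
AOD_\tau=\frac{\E[W(\tau)]}{\lambda\E[\tau]} .
\end{equation}
We use \eqref{eq:aod} as the definition of $AOD_\tau\in[0,\infty]$ for every nonnegative random variable $\tau$ with positive finite mean, whether or not it is a stopping time.

QP clears at time $\tau_q$. Each of the other policies of Section \ref{sec:lit} clears at time $\tau_q\wedge D_T$, where $0<T<\infty$ and the deadline $D_T$ is given in Table \ref{t1}. The time-based policies are the case $q=\infty$.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Type & Deadline $D_T$ & $q<\infty$ & $q=\infty$\\
\hline
1 & $T$ & HP1 & TP1\\
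2 & $\tau_1+T$ & HP2 & TP2\\
revised & $T\lceil\tau_1/T\rceil$ & revised HP1 & revised TP1\\
\hline
\end{tabular}
\caption{The policies with clearing time $\tau_q\wedge D_T$.}\label{t1}
\end{table}

In every row $T\le D_T\le\tau_1+T$. Hence all these clearing times have positive finite means, and
\begin{equation}\label{eq:pos}
\PP(\tau_q<D_T)>0\qquad\text{for all finite $q$ and all $T>0$.}
\end{equation}

\section{A Property of Truncated Clearing Times}\label{sec:tool}

The following lemma compares a hybrid rule with any rule that meets the same deadline and does not ship more often.

\begin{lem}\label{lem:key}
Let $q$ be a positive integer, let $D$ be a random variable with values in $[0,\infty]$, and put $\sigma=\tau_q\wedge D$. Let $\tau$ be a random variable with $0\le\tau\le D$ and $0<\E[\sigma]\le\E[\tau]<\infty$. Then $AOD_\sigma<AOD_\tau$, unless $\tau=\sigma$ almost surely.
\end{lem}

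\begin{proof}
If $\tau\le\sigma$, then $N\le q-1$ on $[\tau,\sigma)$. If $\tau>\sigma$, then $\sigma<D$, so $\sigma=\tau_q$ and $N\ge q$ on $[\sigma,\tau)$. In both cases,
\begin{equation}\label{eq:path}
W(\tau)\ge W(\sigma)+(q-1)(\tau-\sigma)+(\tau-\sigma)^+ .
\end{equation}
Let $c=\E[W(\sigma)]/\E[\sigma]$. Since $N\le q-1$ before $\sigma$, we have $c\le q-1$. Taking expectations in \eqref{eq:path} and using $\E[\tau-\sigma]\ge0$ gives
\[
\E[W(\tau)]\ge c\,\E[\tau]+\E[(\tau-\sigma)^+].
\]
If the last term is positive, division by $\lambda\E[\tau]$ gives $AOD_\tau>c/\lambda=AOD_\sigma$. Otherwise $\tau\le\sigma$ almost surely, and $\E[\tau]\ge\E[\sigma]$ forces $\tau=\sigma$ almost surely.
\end{proof}

\section{Comparison of $AOD$ under a Fixed Expected Cycle Length}\label{sec:cycle}

The two theorems of this section make up the main result of \cite{WCC}. The first is Theorem 5.1 there.

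\begin{thm}\label{thm:QP}
Let $q$ be a positive integer, and let $\tau$ be a renewal-type policy with the same expected cycle length $q/\lambda$ as the QP with parameter $q$. Then $AOD_{QP}<AOD_\tau$, unless $\tau=\tau_q$ almost surely.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:key} with $D=\infty$.
\end{proof}

The second contains Theorems 5.3, 5.5 and A.2 of \cite{WCC}.

\begin{thm}\label{thm:main}
Fix one of the three types in Table \ref{t1}. Let $1\le q<q'\le\infty$ and $T,T'\in(0,\infty)$, and suppose that
\[
\sigma=\tau_q\wedge D_T\qquad\text{and}\qquad\tau=\tau_{q'}\wedge D_{T'}
\]
have the same mean. Then $AOD_\sigma<AOD_\tau$. Thus, at equal expected cycle lengths, an HP strictly outperforms both its counterpart TP and every HP of its type with a larger quantity parameter.
\end{thm}

\begin{proof}
For types 1 and 2, the deadline $D_T$ increases with $T$ on every sample path. For the revised type, Lemma \ref{lem:rev} replaces $D_T$ by a deadline that has this property, satisfies \eqref{eq:pos}, and leaves every expected cycle length and $AOD$ unchanged. So we may assume that $D_T$ increases with $T$.

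On the event $\{\tau_q<D_{T'}\}$, which has positive probability, we have $\sigma\le\tau_q<\tau$. If $T'\ge T$, we would also have $\sigma\le\tau$ on every path, contradicting $\E[\sigma]=\E[\tau]$. Hence $T'<T$, and so $\tau\le D_{T'}\le D_T$. Lemma \ref{lem:key} with $D=D_T$ now gives $AOD_\sigma<AOD_\tau$.
\end{proof}

\begin{rem}
The Poisson law plays almost no part in these proofs, except for the revised type. Inequality \eqref{eq:path} holds on each path of any counting process. For types 1 and 2 we used, beyond it, only that the means are positive and finite, that orders arrive one at a time, and that \eqref{eq:pos} holds.
\end{rem}

\section{Comparison of $AOD$ under Fixed Parameters $q$ and $T$}\label{sec:param}

We now prove Theorems 6.1--6.3 of \cite{WCC} and their versions for the revised policies. Nothing in this section is needed for Section \ref{sec:cycle}. Throughout, $q$ is a positive integer and $0<T<\infty$.

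\begin{thm}\label{thm:HPTP}
For each type in Table \ref{t1}, the HP with parameters $q,T$ has strictly smaller $AOD$ than the TP with parameter $T$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:key} with $\tau=D=D_T$. Here $\sigma\le\tau$, and by \eqref{eq:pos} the inequality is strict with positive probability.
\end{proof}

For the remaining comparisons we divide the cycle according to the size of the load. We use Wald's identity: $\E[N(\rho)]=\lambda\E[\rho]$ for every stopping time $\rho$ with finite mean. It follows from optional stopping for $N(t)-\lambda t$ and monotone convergence.

\begin{lem}\label{lem:weights}
For a renewal-type policy $\tau$, put $a_k=\PP(\tau_{k+1}\le\tau)$ for $k\ge0$. Then
\[
\lambda\,AOD_\tau=\frac{\sum_{k\ge0}k\,a_k}{\sum_{k\ge0}a_k}.
\]
\end{lem}

\begin{proof}
The cycle spends time $S_k=(\tau\wedge\tau_{k+1})-(\tau\wedge\tau_k)$ with load $k$, so $\tau=\sum_kS_k$ and $W(\tau)=\sum_kkS_k$. By Wald's identity,
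\[
\lambda\E[S_k]=\E[N(\tau\wedge\tau_{k+1})-N(\tau\wedge\tau_k)]=a_k .\qedhere
\]
\end{proof}

\begin{rem}
Since $a_k=\PP(N(\tau)>k)$, summing the two series gives the general formula of \cite{WCC},
\[
AOD_\tau=\frac{\E[N(\tau)(N(\tau)-1)]}{2\lambda\E[N(\tau)]} .
\]
As in \cite{WCC}, Jensen's inequality then gives $AOD_\tau\ge(\lambda\E[\tau]-1)/(2\lambda)$, also when $\lambda\E[\tau]$ is not an integer.
\end{rem}

For $q=1$, QP and all the HPs have zero delay, so the next result must exclude this case.

\begin{thm}\label{thm:chain}
With fixed parameters $q\ge2$ and $T$,
\[
AOD_{\text{revised }HP1}=AOD_{HP1}<AOD_{HP2}<AOD_{QP}.
\]
\end{thm}

\begin{proof}
Let $p_k=\PP(N(T)\ge k)$. For all four policies $a_k=0$ when $k\ge q$. For $0\le k<q$, the weights $a_k$ of the four policies, in the order listed, are
\[
p_{k+1}/p_1,\qquad p_{k+1},\qquad p_k,\qquad 1 .
\]
Indeed, the first is the probability that the first nonempty period of length $T$ contains at least $k+1$ orders, the second is $\PP(\tau_{k+1}\le T)$, and the third is $\PP(\tau_{k+1}-\tau_1\le T)$. The first two sequences are proportional, which proves the equality. The next two successive ratios are
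\[
\frac{p_k}{p_{k+1}}=1+\Bigl(\sum_{j\ge1}\frac{(\lambda T)^j}{(k+1)\cdots(k+j)}\Bigr)^{-1}
\qquad\text{and}\qquad\frac1{p_k},
\]
and both are strictly increasing in $k$.

It remains to recall Chebyshev's observation that multiplying positive weights $a_0,\dots,a_{q-1}$ by strictly increasing positive factors $r_k$ raises the mean index $c=\sum_k ka_k/\sum_k a_k$. Indeed,
\[
\sum_{k<q}(k-c)\,r_ka_k=\sum_{k<q}(k-c)(r_k-r_{\lfloor c\rfloor})\,a_k>0,
\]
because every term on the right is nonnegative and the term with $k=q-1>c$ is positive. Lemma \ref{lem:weights} now gives both inequalities.
\end{proof}

\section{Conclusion}\label{sec:concl}

For Poisson input and a fixed expected cycle length, the ranking of Wei, \c{C}etinkaya and Cline follows from the sample-path inequality \eqref{eq:path} (see Theorems \ref{thm:QP} and \ref{thm:main}). A competitor that meets a hybrid policy's deadline can only exchange time at loads below $q$ for time at loads of at least $q$. The same inequality compares HPs with TPs under fixed parameters (see Theorem \ref{thm:HPTP}). For $q\ge2$, the other fixed-parameter comparisons follow from the expected time spent at each load (see Theorem \ref{thm:chain}).

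The argument requires the load to be nondecreasing within a cycle. It therefore does not apply as it stands to the Brownian inputs of \cite{WCCmulti}.

\begin{thebibliography}{9}

\bibitem{CMW14}
S.~\c{C}etinkaya, F.~Mutlu and B.~Wei.
On the service performance of alternative shipment consolidation policies.
\emph{Operations Research Letters}, 42:41--47, 2014.

\bibitem{JK}
R.~Jacobovic and O.~Kella.
Minimizing a stochastic convex function subject to stochastic constraints and some applications.
arXiv:1906.09604, 2019.

\bibitem{MM84}
H.~Mine and V.~Makis.
Optimal operating policies for a stochastic clearing system with bounded waiting times.
\emph{Memoirs of the Faculty of Engineering, Kyoto University}, 46(4), 1984.

\bibitem{Ross69}
S.~M.~Ross.
Optimal dispatching of a Poisson process.
\emph{Journal of Applied Probability}, 6:692--699, 1969.

\bibitem{Stid74}
S.~Stidham, Jr.
Stochastic clearing systems.
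\emph{Stochastic Processes and their Applications}, 2:85--113, 1974.

\bibitem{Stid77}
S.~Stidham, Jr.
Cost models for stochastic clearing systems.
\emph{Operations Research}, 25:100--127, 1977.

\bibitem{WCC}
B.~Wei, S.~\c{C}etinkaya and D.~B.~H.~Cline.
Analytical results on the service performance of stochastic clearing systems.
arXiv:1912.05904, 2019.

\bibitem{WCCmulti}
B.~Wei, S.~\c{C}etinkaya and D.~B.~H.~Cline.
Stochastic clearing systems with multiple input processes.
arXiv:1912.05933, 2019.

\bibitem{WCC20}
B.~Wei, S.~\c{C}etinkaya and D.~B.~H.~Cline.
Inbound replenishment and outbound dispatch decisions under hybrid shipment consolidation policies: an analytical model and comparison.
arXiv:2012.02392, 2020.

\end{thebibliography}

\appendix

\section{Appendix: The Policies without Empty Shipments}\label{sec:app}

The revised deadline $D_T=T\lceil\tau_1/T\rceil$ is not monotone in $T$. However, the time from the first order to this deadline is stochastically increasing in $T$, so the standard quantile coupling gives a monotone substitute. Let $U$ be uniform on $(0,1)$ and independent of $N$, and put
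\[
R_T=\frac1\lambda\log\bigl(1+U(e^{\lambda T}-1)\bigr),\qquad \widetilde D_T=\tau_1+R_T .
\]

\begin{lem}\label{lem:rev}
The deadline $\widetilde D_T$ increases with $T$ and satisfies \eqref{eq:pos}. For $1\le q\le\infty$ and $0<T<\infty$, the times $\tau_q\wedge\widetilde D_T$ and $\tau_q\wedge D_T$ have the same mean and the same $AOD$.
\end{lem}

\begin{proof}
Monotonicity is clear from the formula. Property \eqref{eq:pos} holds because $R_T$ is positive and independent of $N$, and $\PP(\tau_q-\tau_1<r)>0$ for all finite $q$ and all $r>0$.

The process $N'(u)=N(\tau_1+u)$ is independent of $\tau_1$. With a deadline $\tau_1+R$, where $R\ge0$, the clearing time is $\tau_1+S$ with $S=(\tau_q-\tau_1)\wedge R$, and the total waiting time is $\int_0^SN'(u)\,du$. Both $S$ and this integral are functions of $(N',R)$. Hence, when $R$ is independent of $N'$, the expected cycle length and the $AOD$ depend on $R$ only through its law.

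Both $D_T-\tau_1$ and $R_T$ are independent of $N'$ and lie in $[0,T)$. They have the same law, since for $0\le r<T$,
\[
\PP(D_T-\tau_1\le r)=\sum_{j\ge1}\PP(jT-r\le\tau_1\le jT)
=\frac{e^{\lambda r}-1}{e^{\lambda T}-1}=\PP(R_T\le r).\qedhere
\]
\end{proof}

\end{document}
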